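\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eff}{\mathrm{eff}_T}
\newcommand{\vs}{\varsigma}

\title{Percolation Thresholds for Safe Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that must never violate an unknown safety constraint can try only those actions that its data show to be safe. We ask when such a learner can start from a single safe action and compete with the global safe optimum, on a $d$-dimensional domain that spans $L$ length scales. The reward and the constraint are sampled from stationary Gaussian Processes (GPs). For the squared exponential kernel and $d\ge2$, an exploration phase of $L^d\log^2L$ rounds suffices at every safety threshold, even when the safe set consists of small islands. The regret is then $\tilde O(L^d+\sqrt{TL^d})$, as in the standard bound without constraints. For $d=1$, the time needed is $\exp(\Theta(\log^2L))$. For Mat\'ern kernels of any smoothness in the plane, we prove a sharp phase transition. If more than half of the actions are safe, a safe learner earns a $1-o(1)$ fraction of the optimal reward within $\tilde O(L^2)$ rounds, with probability bounded away from zero. If fewer than half are safe, every policy that earns as much commits $L^{2-o(1)}$ violations in expectation, whatever its horizon.
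\end{abstract}

\section{Introduction}

In stochastic bandit optimization, a learner repeatedly selects an action and receives a noisy value of an unknown reward function $f$. In safety-critical applications, every action must also satisfy a constraint $g(\x)\ge h$ with $g$ unknown. Most guarantees for this problem compare the learner with the best action in a set that is \emph{reachable} from a safe seed set \cite{sui15,sui18}. They do not say how large that set is. Amani, Alizadeh and Thrampoulidis \cite{amani} instead bound the regret against the \emph{global} safe optimum, when $f$ and $g$ are GP samples. Their algorithm, SGP-UCB, learns $g$ everywhere from the seed set alone, so it needs a rich seed set. In their experiments it performs poorly when the seed set is small.

This leaves open whether a small seed is an obstacle for one algorithm or for all of them. Pathological constraints can always trap a learner, but the Bayesian model of \cite{amani} lets us ask what happens for a typical one. We study this question as the domain grows, for the two standard kernel families. The answer is governed by percolation, and it is summarized below.

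\begin{center}
\begin{tabular}{lllll}
\toprule
Kernel & Dimension & Threshold & Rounds to learn safely & Theorems\\
\midrule
Squared exponential & $d\ge2$ & every $h$ & $L^{d+o(1)}$ & \ref{thm:base}, \ref{thm:se}\\
Squared exponential & $d=1$ & every $h$ & $\exp(\Theta(\log^2L))$ & \ref{thm:se}, \ref{thm:line}\\
Mat\'ern & $d=2$ & $h<0$ & $L^{2+o(1)}$ & \ref{thm:base}, \ref{thm:super}\\
Mat\'ern & $d=2$ & $h>0$ & impossible & \ref{thm:sub}\\
Mat\'ern & $d=1$ & every $h$ & impossible & \ref{thm:sub}\\
\bottomrule
\end{tabular}
\end{center}

To \emph{learn safely} means to earn a $1-o(1)$ fraction of the optimal reward with no violation. This happens with probability tending to one in the first two rows, and with probability bounded away from zero in the third. Even without a constraint, $L^{d-o(1)}$ rounds are needed. One algorithm attains all the upper bounds, and the lower bounds hold for all policies.

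\noindent{\bf Notation.} Actions are written in bold, and $\Phi$ is the standard normal distribution function. A \emph{cell} is an integer translate of $[0,1)^d$. The constants $c,C>0$ may change between occurrences. They do not depend on $L$, the horizon or the policy. Asymptotic statements refer to $L\to\infty$ with the other problem parameters fixed, and $\tilde O$ hides powers of $\log(TL)$.

\subsection{Problem Statement}

For a large integer $L$, the decision set is the fine grid $\Dc_0=L^{-1}\mathbb Z^d\cap[-L,L)^d$. At round $t$, a \emph{policy} chooses $\x_t\in\Dc_0$ using its past observations and private randomness. It then observes $f(\x_t)$ and $g(\x_t)$, each with independent $\mathcal N(0,\sigma^2)$ noise. An action is \emph{safe} if $g(\x)\ge h$, and a run is safe if all its actions are. The seed set is the single action $\zero$.

We write $\Pb$ for the prior law and $\Pb_0=\Pb(\,\cdot\mid g(\zero)\ge h)$. ``With high probability'' (w.h.p.) means with $\Pb_0$-probability $1-o(1)$. Since $\Pb_0\le\Pb/\Phi(-h)$, it is enough to bound failure probabilities under $\Pb$.

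\noindent{\bf Goal.} As in \cite{amani}, fix $\epsilon>0$ and let $\x^*$ maximize $f$ over $\{\x\in\Dc_0:g(\x)\ge h+\epsilon\}$. The regret and the \emph{efficiency} are
\[
R_T=\sum_{t=1}^T\big(f(\x^*)-f(\x_t)\big),\qquad \eff=\frac{\sum_{t=1}^Tf(\x_t)}{Tf(\x^*)}=1-\frac{R_T}{Tf(\x^*)} .
\]
Appendix~\ref{app:tools} shows that $f(\x^*)=(1+o(1))\sqrt{2d\log L}$ w.h.p.

\noindent{\bf Regularity Assumptions.} The functions $f$ and $g$ are independent, centered, continuous GPs on $\mathbb R^d$ with covariance $k(\x-\y)$ and $k(\zero)=1$. The expected fraction of safe actions is therefore $\Phi(-h)$. We write $k_\x=k(\cdot-\x)$, and $\Hc$ for the reproducing kernel Hilbert space. We consider two kernels.
\begin{itemize}
\item The squared exponential (SE) kernel is $k(\x)=e^{-|\x|^2/2}$.
\item The Mat\'ern kernel of smoothness $\nu>0$ has spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Its space $\Hc$ is the Sobolev space of order $\nu+d/2$.
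\end{itemize}
Both kernels are strictly positive and isotropic, and satisfy $1-k(\x)\le C|\x|^c$. On $|\x|\ge1$, they and each of their derivatives are $O(e^{-c|\x|})$.

\subsection{Related work}

SafeOpt \cite{sui15} and StageOpt \cite{sui18} converge to the optimum of a set reachable by Lipschitz steps. Larger reachable sets, defined through the GP posterior, appear in \cite{bottero,hubotter}, and \cite{hubotter} shows by example that a learner can jump over an unsafe barrier. In the other direction, \cite{li} bounds the distance from the data at which a GP can certify an action. Losalka and Scarlett \cite[Appendix C.3]{losalka} observe that bump functions defeat the seed-only approach of \cite{amani} for Mat\'ern kernels. To our knowledge, no earlier work determines how much of a large domain can be explored safely under the prior, or at what cost.

Our proofs use several existing ideas. The argument that exploration is complete once the variance is small on the whole certified set appears in \cite{prajapat}. Analytic kernels are known to permit extrapolation \cite{karvonen}, and Lemma~\ref{lem:extra} is a discrete relative of estimates for stable extrapolation and thick sets \cite{demanet,kovrijkine}. For sufficiently smooth planar Gaussian fields, the critical level for percolation is known to be zero \cite{rivera,mv,mrv}. The Mat\'ern fields used in practice are rougher, so we prove the version we need by the method of \cite{mrv,chatterjee}.

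\section{A Safe GP-UCB Algorithm for a Single Seed}

Algorithm~\ref{alg} has the two phases of SGP-UCB and StageOpt. We claim little novelty for the algorithm itself. Let $\mu_{f,t},\sigma_{f,t}$ and $\mu_{g,t},\sigma_{g,t}$ be the posterior means and standard deviations under $\Pb$ after $t$ rounds. Let $\beta_t=2\log(\pi^2t^2L|\Dc_0|/3)=O(\log(tL))$.

\begin{theorem}[Confidence intervals, \cite{srinivas}]\label{thm:conf}
With $\Pb$-probability at least $1-1/L$, the following event $\Ec$ holds. For all $t\ge1$ and $\x\in\Dc_0$, we have $|f(\x)-\mu_{f,t-1}(\x)|\le\beta_t^{1/2}\sigma_{f,t-1}(\x)$, and likewise for $g$.
\end{theorem}

\begin{algorithm}[h]
\caption{Safe GP-UCB from a single seed $(T',T)$}\label{alg}
\begin{algorithmic}[1]
\State $S_0\gets\{\zero\}$
\For{$t=1,\dots,T$}
\State $S_t\gets S_{t-1}\cup\{\x\in\Dc_0:\mu_{g,t-1}(\x)-\beta_t^{1/2}\sigma_{g,t-1}(\x)\ge h\}$
\If{$t\le T'$} play $\x_t\in\argmax_{\x\in S_t}\sigma_{g,t-1}(\x)$
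\Else{} play $\x_t\in\argmax_{\x\in S_t}\mu_{f,t-1}(\x)+\beta_t^{1/2}\sigma_{f,t-1}(\x)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{First Phase: Growing the certified set}

For $T'$ rounds, the algorithm plays the most uncertain action in the certified set $S_t$. A newly certified action can be sampled at once, and it then serves as a base for further extrapolation. On $\Ec\cap\{g(\zero)\ge h\}$ every $S_t$ is safe, so the run is safe w.h.p.\ for all $T'$ and $T$.

\subsection{Second Phase: Optimizing over the certified set}

The remaining rounds apply the GP-UCB rule \cite{srinivas} to $S_t$. The regret thus depends on what the first phase has certified.

\section{Regret Analysis}

Let $\gamma_n$ be the maximal information gain from $n$ observations in $\Dc_0$, and let $C_1=8/\log(1+\sigma^{-2})$. By \cite[Lemmas 5.3 and 5.4]{srinivas}, every sequence of actions satisfies
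\begin{equation}\label{eq:pot}
\sum_{t\le n}\sigma_{f,t-1}^2(\x_t)\le C_1\gamma_n/4,
\end{equation}
and the same holds for $g$. Suppose $\Ec$ holds, and compare the algorithm with any $\x\in S_{T'}$. A round of the first phase loses at most $2\beta_1^{1/2}$. A round of the second phase loses at most $2\beta_t^{1/2}\sigma_{f,t-1}(\x_t)$. As in \cite{amani}, Cauchy--Schwarz gives
\begin{equation}\label{eq:reg}
\sum_{t=1}^T\big(f(\x)-f(\x_t)\big)\le2\beta_1^{1/2}T'+\sqrt{C_1T\beta_T\gamma_T}\qquad\text{for all }\x\in S_{T'} .
\end{equation}
Appendix~\ref{app:tools} shows that
\begin{equation}\label{eq:gain}
\gamma_n\le CL^d(n/L^d)^a
\end{equation}
for some $a<1$ in the Mat\'ern case, and for every $a\in(0,1)$ in the SE case. In the SE case we also have $\gamma_n\le CL^d\log^{d+1}(n+1)$.

The next lemma replaces the dynamics of the first phase by a closure property at a single round.

\begin{lemma}[Closure]\label{lem:closure}
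Suppose that $\Ec$ holds, $n\le T'$, and $s\ge\sqrt{C_1\gamma_n/(4n)}$. There is a round $t\le n$ at which $S=S_t$ and $\vs=\sigma_{g,t-1}$ have the following properties for all actions $\x,\y$.
\begin{enumerate}
\item[(a)] If $\x\in S$, then $\vs(\x)\le s$.
\item[(b)] If $g(\x)\ge h+2\beta_n^{1/2}\vs(\x)$, then $\x\in S$.
\item[(c)] If $\x\in S$, $|\x-\y|\le3/L$ and $g(\y)\ge h+2\beta_n^{1/2}(s+CL^{-c})$, then $\y\in S$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:se}. Our upper bounds should be measured against the following cost of search, which is present even without a constraint. It is proved in Appendices~\ref{app:line} and~\ref{app:sub}.

\begin{theorem}[Cost of search]\label{thm:base}
Let $k$ be either kernel, $\eta\in(0,1)$ and $T\le L^{d\eta^2}$. Every policy, safe or not, has $\eff\le\eta+o(1)$ w.h.p.
\end{theorem}

\subsection{Constraint with squared exponential kernel}

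With the SE kernel, accurate knowledge of $g$ on a positive fraction of a region extends to the whole region. A \emph{box of size at most $\ell$} is a product of $d$ runs of consecutive grid points, each containing between $L$ and $\ell L$ points.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $k$ be the SE kernel and $\kappa,\alpha\in(0,1)$. There is $C=C(\kappa,\alpha,d)$ such that the following holds whenever $L\ge C$ and $e^{-\sqrt L}\le s\le e^{-C\ell^2}$. If $\vs\le s$ on at least a fraction $\kappa$ of a box of size at most $\ell$, then $\vs\le s^\alpha$ on the whole box.
\end{lemma}

Lemma~\ref{lem:extra} loses accuracy, from $s$ to $s^\alpha$. Lemma~\ref{lem:closure} then restores accuracy $s$ at the newly certified actions. Errors therefore do not accumulate along a chain of boxes that each contain a fixed fraction of safe actions. When $d\ge2$, such boxes percolate at a large constant scale, whether or not the safe set itself does.

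\begin{theorem}[Regret bound from a single seed]\label{thm:se}
Let $k$ be the SE kernel, and fix any $h\in\mathbb R$ and $\epsilon>0$. Suppose that
\[
T'\ge L^d\log^2L\quad\text{if }d\ge2,\qquad\qquad T'\ge\exp(C\log^2L)\quad\text{if }d=1,
\]
for a sufficiently large constant $C$. Then w.h.p., for all $T\ge T'$, Algorithm~\ref{alg} is safe and
\[
R_T\le2\beta_1^{1/2}T'+\sqrt{C_1T\beta_T\gamma_T}.
\]
In particular, for $d\ge2$ the choice $T'=\lceil L^d\log^2L\rceil$ gives $R_T=\tilde O(L^d+\sqrt{TL^d})$.
\end{theorem}

Both results are proved in Appendix~\ref{app:se}. On the line there is no way around an unsafe stretch, and stretches of length $c\log L$ are common. The next theorem, proved in Appendix~\ref{app:line}, shows that the resulting cost is unavoidable.

\begin{theorem}[Lower bound in one dimension]\label{thm:line}
Let $k$ be the SE kernel, $d=1$ and $h\in\mathbb R$. For every $\eta\in(0,1)$ there is $c>0$ such that, if $T\le\exp(c\log^2L)$, every policy satisfies
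\[
\Pb_0(\text{the run is safe and }\eff\ge\eta)=o(1).
\]
\end{theorem}

\subsection{Constraint with Mat\'ern kernel}

For an integer $R$, tile $\mathbb R^d$ by \emph{blocks}, the translates of $[0,R)^d$ by $R\mathbb Z^d$. For a block $b$, let $b^+$ be the concentric closed cube of side $3R$. Let $A_b(g)$ be the supremum of $\min_\Gamma g$ over paths $\Gamma$ in $b^+$ from the closure of $b$ to the boundary of $b^+$. The critical level for percolation across annuli is
\[
h_c=\inf\Big\{u:\liminf_{R\to\infty}\Pb(A_b(g)\ge u)=0\Big\}.
\]

\begin{lemma}[Critical level]\label{lem:planar}
For every $\nu>0$, we have $h_c=-\infty$ if $d=1$, and $h_c=0$ if $d=2$. Moreover, if $d=2$ and $u>0$, then $\{g>-u\}$ contains a lengthwise crossing of a $3R\times R$ rectangle with probability tending to one as $R\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:planar}. Above $h_c$, most blocks are enclosed by an unsafe barrier. This alone does not give a lower bound. A learner can jump anywhere, and it can use long-range correlations to choose where to land. The main step is to show that such choices cannot concentrate on atypical blocks.

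An \emph{explorer} of a field visits a bounded number of blocks, one at a time, and sees the exact field on each. It chooses the next block, or stops, using what it has seen and independent randomness.

\begin{lemma}[Explored blocks are typical]\label{lem:explorer}
Let $g$ be a Mat\'ern field and $\mu>0$. There is $R_0(\mu)$ such that the following holds for $R\ge R_0(\mu)$. Let $F_b(g)$ be translates of one functional that is $1$-Lipschitz for the supremum norm on $b^+$. For every $u$ and every explorer, with $N$ the number of blocks visited,
\[
\E\,\#\{\text{visited }b:F_b(g)\ge u\}\le5^d\Big(\Pb(F_b(g)\ge u-\mu)+e^{-R^2}\Big)\,\E N .
\]
\end{lemma}

\begin{theorem}[Above the critical level]\label{thm:sub}
Let $k$ be a Mat\'ern kernel, $d\ge1$ and $h>h_c$. Run any policy up to a bounded stopping time. Let $V$ be the number of cells it visits and $U$ the number of its unsafe actions. Then, under $\Pb$,
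\begin{equation}\label{eq:VU}
\E V\le C\,\E U .
\end{equation}
This holds even if the policy and the stopping rule observe $f(\x_t)$ and $g(\x_t)$ without noise. Consequently, for every $\eta\in(0,1)$ and every horizon $T=T(L)$:
\begin{enumerate}
\item[(a)] every policy has $\Pb_0(\text{the run is safe and }\eff\ge\eta)=o(1)$;
\item[(b)] if $\Pb_0(\eff\ge\eta)$ is bounded away from zero, then the expected number of unsafe actions under $\Pb_0$ is at least $L^{d\eta^2-o(1)}$.
\end{enumerate}
\end{theorem}

Blind search also commits a constant number of violations per cell. Thus, above $h_c$, no policy is safer than blind search by more than a constant factor. In the plane, the picture changes as soon as $h$ drops below $h_c=0$.

\begin{theorem}[Below the critical level]\label{thm:super}
Let $k$ be a Mat\'ern kernel, $d=2$ and $h<0$. There are $C,p_0>0$ such that the following holds for large $L$, $T'=\lceil L^2\log^CL\rceil$ and any $T\ge L^2\log^{2C}L$. Algorithm~\ref{alg} is safe w.h.p., and with $\Pb_0$-probability at least $p_0$ it has $\eff\ge1-o(1)$.
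\end{theorem}

Lemma~\ref{lem:explorer} and Theorem~\ref{thm:sub} are proved in Appendix~\ref{app:sub}, and Theorem~\ref{thm:super} in Appendix~\ref{app:super}.

\section{Comparison to existing algorithms}

SGP-UCB \cite{amani} has the benchmark of Theorem~\ref{thm:se} and a regret bound of the same form. Its seed set must contain as many actions as there are features in a uniform approximation of the kernel, and this number grows polynomially in $L$. Its first phase also never leaves the seed set. For the SE kernel, $t$ samples reduce the variance at distance $D$ from all of them by at most $t\sigma^{-2}e^{-D^2}$. From a bounded seed region, that phase therefore needs $e^{\Omega(L^2)}$ rounds to reduce the variance appreciably at a typical action. For $d\ge2$, Theorem~\ref{thm:se} needs one seed action and $L^d\log^2L$ rounds, and this choice of $T'$ involves no unknown eigenvalue.

The Lipschitz-reachable sets of \cite{sui15,sui18} lie in the connected component of the seed in $\{g\ge h\}$. For the planar SE kernel and $h\ge0$, this component is almost surely bounded \cite{rivera}. Those benchmarks then stay bounded as $L$ grows, whereas $f(\x^*)\to\infty$. Theorem~\ref{thm:se} shows that nearly linear time is enough to leave the component and reach the global optimum. Theorem~\ref{thm:sub} shows that, for Mat\'ern kernels above $h_c$, no better acquisition rule or confidence bound can achieve this.

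\section{Discussion and future work}

SE and Mat\'ern priors are often treated as interchangeable. For safe learning from a small seed they behave very differently. Under the SE prior in two or more dimensions, safety does not change the exponent of the learning time. Under a planar Mat\'ern prior, the possibility of learning safely switches at the point where half of the actions are safe.

Several questions remain. We have not treated the critical case $h=0$ for planar Mat\'ern fields. For Mat\'ern fields with $d\ge3$ we prove only the impossibility result above $h_c$. Our statements are asymptotic, and the value of $L$ at which Theorem~\ref{thm:se} takes effect may be very large when safe actions are rare. Finally, extrapolation across unsafe regions relies on the prior being correct, and it would be useful to know how much misspecification it tolerates.

\appendix

\section{Preliminaries}\label{app:tools}

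We use four standard facts about centered Gaussian fields.
\begin{enumerate}
\item[(G1)] A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$. This applies to suprema of continuous fields (Borell--TIS). In particular, $\Pb(\sup|\Delta|>t)\le2\exp(-ct^2/(\E\sup|\Delta|)^2)$ for such a field $\Delta$.
\item[(G2)] If the covariance is nonnegative, increasing events are positively correlated, and so are decreasing events \cite{pitt}.
\item[(G3)] We can write $g=g(\zero)k+g'$ with $g'$ independent of $g(\zero)$. Since $k>0$, the field stays above (or below) any given level on a given compact set with positive probability.
\item[(G4)] Suppose a smooth field and its derivatives up to order $d$ have standard deviation at most $v$ on $m$ cells. By Sobolev embedding, the supremum of its absolute value there has mean at most $Cmv$.
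\end{enumerate}

\begin{lemma}\label{lem:basic}
The following hold for both kernels.
\begin{enumerate}
\item[(a)] Fix $u$ and let $q=\Phi(-u-1)/2$. Let $A$ consist of the grid points of $m$ cells, or of $m$ points at mutual distance at least $1$. Except with probability $e^{-cm}$, at least a fraction $q$ of $A$ has $g\ge u$.
\item[(b)] On any $m$ cells, $\Pb(\sup f\ge u)\le me^{-(u-C)^2/2}$ for $u\ge C$.
\item[(c)] On any $m$ points at mutual distance at least $1$, $\max f\ge(1-o(1))\sqrt{2\log m}$ with probability tending to one as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a $1$-Lipschitz $\phi$ with $\mathbf 1_{[u+1,\infty)}\le\phi\le\mathbf 1_{[u,\infty)}$. The sum $\sum_{\x\in A}\phi(g(\x))$ has mean at least $2q|A|$. The covariance matrix on $A$ has row sums, and hence operator norm, at most $C|A|/m$. The sum is therefore a $C|A|/\sqrt m$-Lipschitz function of a standard Gaussian vector. Apply (G1).

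(b) Apply (G1) on each cell.

(c) Keep $cm/\log^dm$ of the points, at mutual distance at least $\log m$. Their correlations are at most some $\theta=o(1)$. By Slepian's inequality, their maximum stochastically dominates $\max_i(\sqrt{1-\theta}\,\xi_i+\sqrt\theta\,\xi_0)$, where the $\xi_i$ are independent standard normals.
\end{proof}

By (a), w.h.p.\ at least $cL^d$ integer points of $\Dc_0$ have $g\ge h+\epsilon$. Since $f$ is independent of $g$, parts (b) and (c) give $f(\x^*)=(1+o(1))\sqrt{2d\log L}$ w.h.p.

\noindent{\bf Information gain.} Suppose that on one cell the kernel is the sum of two positive semi-definite kernels, the first of rank at most $M$ and the second with diagonal at most $v$. The inequality $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ bounds the information gain of $n$ points in that cell by $M\log(1+n\sigma^{-2})+nv\sigma^{-2}$.

Projecting onto the values at a grid of $M$ points gives $v\le CM^{-c}$. Taking $M$ of order $\sqrt n$ gives a gain of at most $Cn^a$ with $a<1$. For the SE kernel, truncate $e^{-(|\x|^2+|\y|^2)/2}\sum_j(\x^T\y)^j/j!$ to $j<m$. Then $M\le m^d$ and $v\le Ce^{-m}$, so the gain is at most $C\log^{d+1}(n+1)$. By Fischer's determinant inequality, the gain is subadditive over the $(2L)^d$ cells. Concavity of $n^a$ now gives \eqref{eq:gain}.

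\noindent{\bf Paths of good blocks.} Consider a cubical array of blocks, each declared good or bad at random. A \emph{good path} is a sequence of good blocks in which consecutive blocks share a face. Let $\Cc(b)$ be the cluster of bad blocks containing $b$, where blocks that touch at a corner also count as connected. It is empty if $b$ is good.

\begin{lemma}\label{lem:detour}
Let $d\ge2$ and $\Sigma=\sum_{n\ge1}\max_b\Pb(|\Cc(b)|\ge n)$. Any two given blocks are joined by a good path with probability at least $1-2d\Sigma$.
\end{lemma}

\begin{proof}
Changing one coordinate at a time, it suffices to bound the failure probability by $2\Sigma$ when $b$ and $b'$ lie in one row of a square two-dimensional slice. We claim that on failure some block $z$ of the segment $[b,b']$ has
\[
|\Cc(z)|\ge1+\min(|z-b|,|z-b'|),
\]
with distances counted in blocks. A union bound over $z$ then finishes the proof.

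The claim is clear if $b$ or $b'$ is bad. Otherwise, by planar duality (see \cite{timar}), a single bad cluster meets every path from $b$ to $b'$ in the slice. It meets the segment at some block $z$. It also meets the path that follows the column of $b$, the top row, and the column of $b'$, and the corresponding path through the bottom row. So it meets one of these two columns, or both the top and the bottom row. The claim follows in either case.
\end{proof}

\section{Proofs of Lemmas \ref{lem:closure} and \ref{lem:extra} and Theorem \ref{thm:se}}\label{app:se}

The feature-space formula for the posterior variance (see \cite{amani}) shows that $\vs(\x)=\|Pk_\x\|_\Hc$ for a linear contraction $P$. Hence, for any points $\y_i$ and coefficients $c_i$,
\begin{equation}\label{eq:tri}
\vs(\x)\le\sum_i|c_i|\,\vs(\y_i)+\Big\|k_\x-\sum_ic_ik_{\y_i}\Big\|_\Hc .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
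By \eqref{eq:pot}, some $t\le n$ has $\sigma_{g,t-1}(\x_t)\le s$. The sampling rule gives (a). The event $\Ec$ and the definition of $S_t$ give (b). For (c), inequality \eqref{eq:tri} gives $\vs(\y)\le s+\sqrt{2-2k(\x-\y)}\le s+CL^{-c}$, and (b) applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
First consider a run of $m$ grid points parallel to an axis, with $L\le m\le\ell L$. Suppose that $\vs\le s$ on at least $\kappa m$ of them. Put
\[
\lambda=\log(1/s),\qquad c_0=\frac{1-\alpha}{2\log(4e/\kappa)},\qquad n=\lceil c_0\lambda\rceil .
\]
For large $C$ we have $n\le\sqrt L+1\le\kappa m$. We can therefore choose $n$ nodes $\y_i$ with $\vs(\y_i)\le s$ and consecutive gaps at least $\kappa m/(2nL)$. At any point $\x$ of the run, the Lagrange interpolation coefficients satisfy
\[
\sum_{i=1}^n|c_i|\le\Big(\frac{2n}{\kappa}\Big)^{n-1}\sum_{i=1}^n\frac1{(i-1)!\,(n-i)!}=\frac{(4n/\kappa)^{n-1}}{(n-1)!}\le\Big(\frac{4e}{\kappa}\Big)^n\le\frac{4e}{\kappa}\,s^{-(1-\alpha)/2}.
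\]
A function of unit norm in $\Hc$ has $n$th directional derivative at most $\sqrt{(2n-1)!!}\le\sqrt{2^nn!}$. By the Lagrange remainder formula and duality, the last term of \eqref{eq:tri} is at most
\[
\ell^n\sqrt{2^n/n!}\le(2e\ell^2/n)^{n/2}.
\]
Since $\lambda\ge C\ell^2$, this is at most $s$ when $C$ is large. Thus $\vs(\x)\le(4e/\kappa)s^{(1+\alpha)/2}+s\le s^\alpha$.

Now use induction on the dimension of the box. At least a fraction $\kappa/2$ of the lines in the first direction have $\vs\le s$ on at least a fraction $\kappa/2$ of their points. The one-dimensional case, with exponent $\sqrt\alpha$, gives $\vs\le s^{\sqrt\alpha}$ on these entire lines. Each cross-section orthogonal to the first direction therefore has $\vs\le s^{\sqrt\alpha}$ on at least a fraction $\kappa/2$ of its points. Apply the induction hypothesis to each cross-section, with exponent $\sqrt\alpha$.
\end{proof}

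\begin{proof}[Proof of Theorem \ref{thm:se}]
By \eqref{eq:reg}, it suffices to show that w.h.p.\ $S_{T'}$ contains an optimal action. Fix $\eta>0$. By continuity, there are $r,\mu\in(0,1)$ such that
\begin{equation}\label{eq:seed}
\Pb\Big(g(\zero)\ge h,\ \min_{[0,r]^d}g<h+\mu\Big)\le\eta .
\end{equation}
For an integer $R\ge3$, split each of $[-L,0)$ and $[0,L)$ into intervals with integer endpoints and lengths in $[R,2R]$. In this proof, blocks are products of these intervals, and $b_0$ is the block containing $\zero$. Call a box \emph{good} if at least a fraction $q=\Phi(-h-2)/2$ of its actions have $g\ge h+1$.

\emph{Case $d\ge2$, step 1: locating the optimum.} For $j=1,\dots,K$, let $\y_j$ maximize $f$ over the actions at distance at least $1$ from $\y_1,\dots,\y_{j-1}$. These points are independent of $g$. By Lemma~\ref{lem:basic}(a), we can choose a constant $K$ such that some $\y_j$ has $g(\y_j)\ge h+\epsilon$ with probability at least $1-\eta$.

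On this event, either $\x^*$ is within distance $1$ of one of $\y_1,\dots,\y_{j-1}$, or $f(\x^*)\le f(\y_j)$ and $\y_j$ is itself optimal. So an optimal action lies in one of at most $2^dK$ \emph{candidate blocks}, and these blocks are determined by $f$ alone.

\emph{Step 2: percolation.} If $m$ given blocks are all bad, then less than a fraction $q$ of their union has $g\ge h+1$. By Lemma~\ref{lem:basic}(a), this has probability at most $e^{-cmR^d}$. At most $C^m$ connected sets of $m$ blocks contain a given block. Hence $\Sigma\le\sum_{m\ge1}C^me^{-cmR^d}$. By Lemma~\ref{lem:detour}, we can choose a constant $R$ such that, with probability at least $1-\eta$, good paths join $b_0$ to all candidate blocks.

\emph{Step 3: propagation.} Assume $\Ec$, the events of steps 1 and 2, and $g\ge h+\mu$ on $[0,r]^d$. Apply Lemma~\ref{lem:closure} with $n=\lceil L^d\log^2L\rceil$ and $s=(\log L)^{-0.9}$. This is allowed for large $L$ by \eqref{eq:gain} with $a=0.05$. With $\alpha=0.9$ we have $\beta_n^{1/2}s^\alpha\to0$.

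Call a box \emph{known} if $\vs\le s^\alpha$ on it. For large $L$, Lemma~\ref{lem:closure}(a,b) gives:
\begin{equation}\label{eq:restore}
\text{every action with }g\ge h+\min(1,\epsilon)\text{ in a known box lies in $S$ and has }\vs\le s.
\end{equation}
By Lemma~\ref{lem:closure}(c), $S$ contains all actions in $[0,r]^d$. These form at least a fraction $(r/2R)^d$ of $b_0$, so $b_0$ is known by Lemma~\ref{lem:extra}.

Suppose that $b$ is known and good, and that $b'$ shares a face with it. By \eqref{eq:restore}, $\vs\le s$ on at least a fraction $q/3$ of the box $b\cup b'$, which has size at most $4R$. By Lemma~\ref{lem:extra}, $b'$ is known. Following the good paths, all candidate blocks are known, and \eqref{eq:restore} puts an optimal action in $S$. The failure probability under $\Pb_0$ is at most $3\eta/\Phi(-h)+o(1)$, and $\eta$ was arbitrary.

\emph{Case $d=1$.} Take $R=\lceil C_2\log L\rceil$, with $C_2$ large enough that w.h.p.\ all blocks are good. Choose a constant $j_0$ such that, with probability at least $1-\eta$, all intervals $I_j=[0,2^j)$ with $2^{j_0}\le2^j\le L$ are good. Both choices are possible by Lemma~\ref{lem:basic}(a).

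Let $s=\exp(-C_3\log^2L)$, with $C_3$ large enough for Lemma~\ref{lem:extra} with $\kappa=q/3$, $\alpha=0.9$ and $\ell=4R$. By \eqref{eq:gain}, Lemma~\ref{lem:closure} applies with $n=\lceil\exp(C\log^2L)\rceil$ for large $C$. None of $C_2,C_3,C$ depends on $\eta$. Since $\beta_n=O(\log^2L)$, statement \eqref{eq:restore} holds again.

As before, $S$ contains the actions in $[0,r]$, so $I_{j_0}$ is known for large $L$. If $I_j$ is known and good and $2^{j+1}\le4R$, then $I_{j+1}$ is known. Thus $b_0$ is known. Propagating between neighboring blocks shows that every block is known, and so $\x^*\in S$.
\end{proof}

\section{Proofs of Theorem \ref{thm:base} for the SE kernel and Theorem \ref{thm:line}}\label{app:line}

\noindent{\bf Truncation.} Write $g=w*W$, where $W$ is white noise and $w(\x)=(2/\pi)^{d/4}e^{-|\x|^2}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ and derivatives bounded uniformly in $\rho$, equal to $1$ for $|\x|\le\rho-1$ and to $0$ for $|\x|\ge\rho$. Put $\tilde g=(\chi w)*W$, and define $\tilde f$ in the same way.

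These fields have nonnegative covariance and variance at most $1$. Their restrictions to sets at distance at least $2\rho$ are independent. By (G4), the suprema of $|f-\tilde f|$ and $|g-\tilde g|$ on $[-L,L]^d$ have mean at most $CL^de^{-\rho^2/2}$.

Assume that $e^{-\rho^2/2}\le1/(TL^{d+1})$. Given the fields, one round of observations from $(f,g)$ and from $(\tilde f,\tilde g)$ can be coupled to agree except with probability $(\sup|f-\tilde f|+\sup|g-\tilde g|)/\sigma$. Hence, except with probability $O(1/L)$, the two runs of a policy coincide and both suprema are at most $1$. We may therefore study the run on $(\tilde f,\tilde g)$.

Let $I$ be a union of $m$ cells. Until the policy comes closer than $2\rho$ to $I$, it has seen $\tilde f$ only at distance at least $2\rho$ from $I$. The event $H_I$ that it ever comes closer is thus independent of $\tilde f$ on $I$. Lemma~\ref{lem:basic}(b) also holds for $\tilde f$, so
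\begin{equation}\label{eq:approach}
\Pb(\text{some }\x_t\in I\text{ has }\tilde f(\x_t)\ge u)\le\Pb(H_I)\,m\,e^{-(u-C)^2/2}.
\end{equation}
This remains true if the run is stopped by a rule that depends on $\tilde g$.

\begin{proof}[Proof of Theorem \ref{thm:base} for the SE kernel]
Take $\rho=C\sqrt{\log L}$ and sum \eqref{eq:approach} over single cells, using $\sum_I\Pb(H_I)\le CT\rho^d$. It follows that w.h.p.\ $\max_tf(\x_t)\le(\eta+o(1))\sqrt{2d\log L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Put $\zeta=\eta^2/2$ and $\rho=\lceil2\sqrt c\log L\rceil$. The truncation condition holds for large $L$.

By (G3) and the closeness of $\tilde g$ to $g$, there is a constant $p>0$, independent of $c$, such that $\Pb(\max_{[0,1]}\tilde g<h-1)\ge p$ for large $L$. Call a closed interval of length $2\rho$ a \emph{gap} if $\tilde g<h-1$ on it. By (G2), a given interval of this length is a gap with probability at least $p^{2\rho}$. Choose $c$ so small that $p^{2\rho}\ge L^{-\zeta/2}$.

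Split $[-L,L)$ into \emph{segments} with integer endpoints and lengths in $[L^\zeta,3L^\zeta]$. Each segment contains at least $L^\zeta/(5\rho)$ intervals of length $2\rho$ on which $\tilde g$ is independent. Hence every segment contains a gap, except with probability $o(1/L)$.

Stop the run at the first action with $\tilde g<h-1$. On the coupling event, a safe run is never stopped. Call an action a \emph{jump} if it is at distance at least $2\rho$ from all earlier actions. Given the past, the value of $\tilde g$ at a jump has its prior law. So each jump stops the run with probability at least $p$, and the number $J$ of jumps has $\E J\le1/p$.

Every action before the last is linked to a jump by steps shorter than $2\rho$ between points with $\tilde g\ge h-1$. Such steps cannot cross a gap. If every segment contains a gap, each of these actions therefore lies in the segment of a jump or in an adjacent segment. The stopped run then comes closer than $2\rho$ to at most $5J+3$ segments. Thus $\sum_I\Pb(H_I)\le C$, where the sum is over segments.

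By \eqref{eq:approach}, the stopped run plays an action with $\tilde f\ge u$ with probability at most $CL^\zeta e^{-(u-C)^2/2}$. Outside an event of probability $o(1)$, a safe run therefore has $\max_tf(\x_t)\le(1+o(1))\sqrt{2\zeta\log L}$. Its efficiency is at most $\sqrt\zeta+o(1)<\eta$.
\end{proof}

\section{Proofs of Lemma \ref{lem:explorer}, Theorem \ref{thm:base} for Mat\'ern kernels, and Theorem \ref{thm:sub}}\label{app:sub}

\begin{proof}[Proof of Lemma \ref{lem:explorer}]
Fix $b$, and write $\|\cdot\|$ for the supremum norm on $b^+$. For $j\ge1$, let $O_j$ be the open cube of side $(2j+3)R$ concentric with $b$. Define
\[
e_0=g,\qquad e_j=\E[g\mid g\text{ outside }O_j],\qquad\Delta_j=e_{j-1}-e_j .
\]

\emph{The fields $e_j$ are small on $b^+$.} Write $g(\x)=\xi(k_\x)$, where $\xi$ is an isonormal process on $\Hc$. Let $\Pi$ be the projection onto the closed span of $\{k_\y:\y\notin O_j\}$, so that $e_j(\x)=\xi(\Pi k_\x)$. Take a smooth $\chi$, with derivatives bounded uniformly in $j$ and $R$, that vanishes outside $O_j$ and equals $1$ at distance at least $1$ from the complement of $O_j$.

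For $\x\in b^+$, put $\psi_\x=(1-\chi)k_\x$. This function is supported at distance at least $jR-1$ from $\x$. Since $\Hc$ is a Sobolev space and the derivatives of $k$ decay exponentially, $\psi_\x$ and its derivatives in $\x$ have $\Hc$-norm at most $Ce^{-cjR}$. The function $k_\x-\psi_\x$ vanishes outside $O_j$, so $\Pi k_\x=\Pi\psi_\x$. By (G4),
\begin{equation}\label{eq:small}
\E\|e_j\|\le CR^de^{-cjR}.
\end{equation}
In particular, $g=\sum_{j\ge1}\Delta_j$ uniformly on $b^+$, almost surely.

\emph{Independence.} Let $H_j(b)$ be the event that the explorer visits one of the $(2j+3)^d$ blocks that meet $O_j$. Until it first selects such a block, the explorer has seen $g$ only outside $O_j$. So $H_j(b)$ is determined by those values and the explorer's randomness. The Gaussian field $\Delta_j$ is uncorrelated with those values, and hence independent of $H_j(b)$. Also, $\sum_b\Pb(H_j(b))\le(2j+3)^d\,\E N$.

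\emph{Summation.} Suppose that $b$ is visited and $F_b(g)\ge u$. Then every $H_j(b)$ holds. Moreover, either $F_b(\Delta_1)\ge u-\mu/2$, or $\|\Delta_j\|>\mu2^{-j}$ for some $j\ge2$. Summing over $b$ and using independence and stationarity, the expectation in the lemma is at most
\[
\Big(5^d\,\Pb\big(F_b(\Delta_1)\ge u-\mu/2\big)+\sum_{j\ge2}(2j+3)^d\,\Pb\big(\|\Delta_j\|>\mu2^{-j}\big)\Big)\E N .
\]
The first probability is at most $\Pb(F_b(g)\ge u-\mu)+\Pb(\|e_1\|>\mu/2)$. By \eqref{eq:small} and (G1), the last term and the sum over $j$ are doubly exponentially small in $R$. Their total is at most $e^{-R^2}$ for $R\ge R_0(\mu)$.
\end{proof}

A stopped policy defines an explorer of $g$, which visits the blocks containing its actions and treats $f$ and the noise as independent randomness. In the same way, it defines an explorer of $f$. Apply Lemma~\ref{lem:explorer} to $f$ with $F_b=\sup_{b^+}f$, $\mu=1$ and $R=\lceil u\rceil$. Since $N\le V$, Lemma~\ref{lem:basic}(b) gives, for large $u$ and any $h$,
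\begin{equation}\label{eq:reward}
\Pb\big(\max_tf(\x_t)\ge u\big)\le Cu^de^{-(u-C)^2/2}\,\E V .
\end{equation}
As $V\le T$, this proves Theorem~\ref{thm:base} for Mat\'ern kernels.

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Fix $\mu>0$ with $h-2\mu>h_c$. Given $r\in(0,1)$ and $M>h$, call a block $b$ \emph{exceptional} if at least one of the following holds:
\[
A_b(g)\ge h-\mu,\qquad\tfrac12\sup_{\x,\y\in b^+,\,|\x-\y|\le r}|g(\x)-g(\y)|\ge\tfrac\mu2,\qquad\sup_{b^+}g\ge M .
\]
All three functionals are $1$-Lipschitz. Apply Lemma~\ref{lem:explorer} to each, with $\mu/4$ in place of $\mu$. Choose first a large $R$, using the definition of $h_c$, and then a small $r$ and a large $M$. We can ensure that the expected number of visited exceptional blocks is at most $\E N/3$. These choices do not depend on the policy.

\emph{Entering a typical block requires a jump or a violation.} Now call an action a \emph{jump} if it is at distance at least $r$ from all earlier actions. The first action is a jump. Let $b$ be visited and not exceptional. We claim that the interior of $b^+$ contains a jump or an unsafe action of the run.

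Suppose not. Then every action in this interior is safe and lies within $r$ of an earlier action. Start from an action in $b$ and follow these links backwards in time. The resulting polygonal path must reach the boundary of $b^+$. Until it does, each of its points is within $r$ of a safe action in $b^+$, and so has $g>h-\mu$. This contradicts $A_b(g)<h-\mu$.

Let $J$ count the jumps with $g(\x_t)<M$. A point lies in the interior of $b^+$ for at most $3^d$ blocks $b$, so
\begin{equation}\label{eq:count}
\E N\le\tfrac13\E N+3^d(\E J+\E U).
\end{equation}

\emph{Jumps are risky.} Jumps are $r$-separated, so there are at most $C_4N$ of them, where $C_4$ depends on $R$, $r$ and $d$. Condition on the past, including the exact values at earlier actions. The value at a jump $\x$ is then Gaussian with standard deviation at most $1$. Let $\phi\in\Hc$ be a smooth bump with $\phi(\x)=1$, supported in the open ball of radius $r$ around $\x$. It vanishes at all earlier actions, so the standard deviation is at least $s_0=1/\|\phi\|_\Hc$. By translation invariance, $s_0$ does not depend on $\x$.

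There is $C_5$ such that every Gaussian variable $X$ with standard deviation in $[s_0,1]$ satisfies
\[
\Pb(X<M)\le\frac1{3^{d+1}C_4}+C_5\,\Pb(X<h).
\]
Indeed, if its mean exceeds a large constant, the first term suffices. Otherwise $\Pb(X<h)$ is bounded below. Whether round $t$ takes place and is a jump is decided before $g(\x_t)$ is seen. Summing over rounds therefore gives $\E J\le3^{-d-1}\E N+C_5\E U$.

Since $N$ is bounded, \eqref{eq:count} yields $\E N\le3^{d+1}(C_5+1)\E U$. As $V\le R^dN$, this proves \eqref{eq:VU}.

\emph{Consequences.} Outside an event of probability $o(1)$, $\eff\ge\eta$ implies $\max_tf(\x_t)\ge u$, where $u=(\eta-o(1))\sqrt{2d\log L}$. For this $u$, the right side of \eqref{eq:reward} is at most $L^{-d\eta^2+o(1)}\,\E U$.

For (a), stop at the first unsafe action, so that $U\le1$. For (b), play $\zero$ first, stop if it is unsafe, and otherwise run the policy for $T$ rounds. Then $\E U$ is at most one plus the policy's expected number of unsafe actions under $\Pb_0$. The left side of \eqref{eq:reward} is bounded away from zero, and (b) follows.
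\end{proof}

\section{Proof of Lemma \ref{lem:planar}}\label{app:planar}

The field is ergodic because $k$ tends to zero at infinity. For $d=1$, the probability that $g\ge u$ on an interval of length $R$ therefore tends to zero for every $u$. Thus $h_c=-\infty$.

Let $d=2$. The \emph{crossing level} of a rectangle is the supremum of $\min_\Gamma g$ over paths $\Gamma$ in it from the left side to the right side. Let $X_R$ be the crossing level of $[0,3R]\times[0,R]$. We also use the discrete crossing level, defined by vertex paths in the grid of mesh $2^{-j}$ with one diagonal added to each square. It converges to the crossing level as $j\to\infty$, almost surely and in $L^2$. On this triangulation the Hex lemma holds: a set of vertices contains a left-right crossing exactly when its complement contains no top-bottom crossing.

We use the following theorem of K\"ohler-Schindler and Tassion \cite{kst}. There is an increasing homeomorphism $\psi$ of $[0,1]$ such that every positively associated bond percolation measure that is invariant under the symmetries of $\mathbb Z^2$ satisfies $p(3n,n)\ge\psi(p(n,3n))$ for all $n\ge1$. Here $p(m,n)$ is the probability of an open left-right crossing of $[-m,m]\times[-n,n]$.

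\emph{Step 1: crossings at level zero.} The Hex lemma, rotation invariance and the symmetry $g\mapsto-g$ show that the crossing level of a square has a symmetric law. This law has no atom, because in (G3) the crossing level is strictly increasing in $g(\zero)$. So the crossing level of a square is positive with probability $1/2$. In particular, $h_c\ge0$.

Declare an edge of $2^{-j}\mathbb Z^2$ open if $g>0$ on all of it. This measure is positively associated by (G2). Apply the cited theorem, use $p(n,3n)\ge p(n,n)$, and let $j\to\infty$. We obtain
\begin{equation}\label{eq:rsw}
\Pb(X_R>0)\ge\psi(1/2)>0\qquad\text{for all }R.
\end{equation}

\emph{Step 2: long arms are unlikely.} Consider the square of side $R$ centered at the origin, and the four $3R\times R$ rectangles around it. By \eqref{eq:rsw}, symmetry and (G2), the set $\{g<0\}$ crosses all four lengthwise with probability at least $\psi(1/2)^4$. In that case it surrounds the square.

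Consider the event that some bounded set meets compact connected subsets of $\{g\ge0\}$ of arbitrarily large diameter. It is translation invariant, so its probability is zero or one. If it were one, the centered square would be such a set with probability tending to one, contradicting the previous paragraph. Hence the probability $\pi(R)$ that a given closed cell meets a compact connected subset of $\{g\ge0\}$ of diameter at least $R$ tends to zero.

\emph{Step 3: concentration.} Let $X$ be the discrete version of $X_R$. Almost surely the values at distinct vertices differ, so $X=g(Z)$ for a unique vertex $Z$. An optimal left-right path lies in $\{g\ge X\}$. By the Hex lemma, some top-bottom path lies in $\{g\le X\}$. The two paths meet, necessarily at $Z$, and each has diameter at least $R$. Depending on the sign of $X$, the first lies in $\{g\ge0\}$ or the second lies in $\{g\le0\}$.

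For a cell $B$, let $p_B=\Pb(Z\in B)$, and let $p=\max_Bp_B$. Taking Hausdorff limits of these paths and using the reverse Fatou lemma gives $\limsup_{j\to\infty}p\le2\pi(R)$.

Let $Z_\theta$ be the corresponding vertex for a $\theta$-correlated copy of $g$. The gradient of $X$ with respect to the vertex values is the indicator of $Z$. The Gaussian covariance identity and Gaussian hypercontractivity (see \cite{chatterjee}) give
\[
\operatorname{Var}X=\int_0^1\E\,k(Z-Z_\theta)\,d\theta,\qquad\Pb(Z\in B,\,Z_\theta\in B')\le(p_Bp_{B'})^{1/(1+\theta)} .
\]
The suprema of $k$ over cells are summable. By the arithmetic--geometric mean inequality,
\[
\E\,k(Z-Z_\theta)\le C\sum_Bp_B^{2/(1+\theta)}\le Cp^{(1-\theta)/(1+\theta)} .
\]
Letting $j\to\infty$ and then $R\to\infty$ shows that $\operatorname{Var}X_R\to0$. With \eqref{eq:rsw} and Chebyshev's inequality, this gives $\Pb(X_R>-u)\to1$ for every $u>0$.

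Finally, apply this to $-g$ in the four rectangles around a block $b$. With probability tending to one, $\{g<u\}$ surrounds $b$ within $b^+$. Thus $\Pb(A_b(g)\ge u)\to0$, and $h_c\le0$. \qed

\section{Proof of Theorem \ref{thm:super}}\label{app:super}

For a block $b$, let $Y_b(g)$ be the smallest lengthwise crossing level of the four $3R\times R$ rectangles around $b$ in $b^+$. Call $b$ \emph{good} if $Y_b(g)>h/2$. A good block is surrounded by a connected frame of four crossings in $\{g>h/2\}$. The frames of two good blocks that share a face intersect.

Fix $\eta=1/300$. Apply Lemma~\ref{lem:explorer} with $F_b=-Y_b$, $u=|h|/2$ and $\mu=|h|/4$. By Lemma~\ref{lem:planar}, we can choose $R$ so that the number $B$ of bad blocks visited by any explorer satisfies $\E B\le\eta\,\E N$.

Consider an explorer that uncovers the bad cluster $\Cc(b)$. It first visits the $9$ blocks in $b^+$. Whenever it identifies a member of the cluster, it visits the $25$ blocks centered there, which determines whether that member's neighbors are bad. It stops when it has finished or after $m$ steps. Then $N\le9+25B$, so $\E B\le18\eta$. Letting $m\to\infty$ gives $\E|\Cc(b)|\le18\eta$.

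Use the square array of blocks with $b^+\subset[-L+1,L-1]^2$, and let $b_0$ be the block containing $\zero$. By stationarity, $\Sigma\le18\eta$. By Lemma~\ref{lem:detour}, each block is joined to $b_0$ by a good path with probability at least $3/4$. By Markov's inequality, at least half of the blocks are so joined with probability at least $1/2$.

This event is increasing in $g$. By (G2) and (G3), it holds together with $\{g>h/2\text{ on }b_0^+\}$ with probability at least some constant $2p_0>0$. On their intersection the seed is safe. Moreover, paths in $\{g>h/2\}\cap[-L+1,L-1]^2$ join it to a set of $cL^2$ points at mutual distance at least $2$, and this set can be chosen as a function of $g$.

By Kolmogorov's continuity theorem, a H\"older norm of $g$ on a cell has finite moments of all orders. A union bound over cells shows that w.h.p.\ $g$ varies by at most $|h|/4$ over distances $1/L$ in $[-L,L]^2$. Rounding the paths to the grid then gives chains of actions with steps at most $3/L$, along which $g\ge h+|h|/4$.

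Take $n=T'$ and $s=\sqrt{C_1\gamma_n/(4n)}$. By \eqref{eq:gain}, $\beta_n^{1/2}s\to0$ if the exponent $C$ in the theorem is large enough. Lemma~\ref{lem:closure}(c) puts all these chains in $S_{T'}$. So $S_{T'}$ contains $cL^2$ actions at mutual distance at least $1$ that were chosen independently of $f$. By Lemma~\ref{lem:basic}(c), except with probability $o(1)$, one of them has reward at least $(1-o(1))f(\x^*)$.

Apply \eqref{eq:reg} to this action. For $T\ge L^2\log^{2C}L$, its right side is $o(T)$ by \eqref{eq:gain}. Hence $\eff\ge1-o(1)$ with $\Pb_0$-probability at least $2p_0-o(1)\ge p_0$. \qed

\end{document}
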